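# How Fast Can the Bias of a Sampled Optimal Value Decay under an Action Gap?

Claude

*Autonomous unpublished manuscript*

## Abstract

The adaptive sampling algorithm of Chang, Fu, and Marcus estimates the optimal value at a state with $K$ actions from $n$ samples. Its bias is $O(K\ln n/(\alpha n))$ when the best action leads all others by $\alpha$. We determine how far this bound can be improved. Fix $K\ge2$ and $\alpha\le1/25$, let rewards lie in $[0,1]$, and allow every estimator whose mean absolute value is subexponential in $n$. As $n\to\infty$, the least worst-case bias is
$$\exp\left(-\Theta\left(\frac{n\alpha^2}{\ln^2(2+\min\{\ln K,\,1/\alpha\})}\right)\right),$$
with absolute constants in the $\Theta$. The lower bound covers adaptive algorithms that know $\alpha$, and it is matched by a nonadaptive algorithm that does not. In contrast, the probability of misidentifying the best action has worst-case exponent only $O(\alpha^2/K)$. For two actions and known $\alpha\to0$, the optimal bias exponent is asymptotic to $\pi^2\alpha^2/8$, which is $\pi^2/4$ times the identification exponent. The order of the exponent carries over to undiscounted finite horizon Markov decision processes with a small uniform action gap, when samples are counted per state and stage.

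**Keywords:** sampling, bias, Markov decision process, multi-armed bandit problem, plurisubharmonic function

## 1 Introduction

In this paper, we find the best exponential rate, up to an absolute constant, at which the bias of an estimated optimal value can vanish. Chang, Fu, and Marcus (2002) estimate the value of a finite horizon Markov decision process (MDP) by running a bandit algorithm at each sampled state and averaging the rewards it collects. They measure performance by bias, the part of the error that survives when the preceding stage averages independent runs. Their analysis rests on a one-stage bound, Equation (9) of their report, of order $K\ln n/(\alpha n)$. Here $K$ is the number of actions, $n$ the number of samples, and $\alpha$ the action gap.

An exponentially small bias is easy to obtain: identify the best action, then evaluate it on a fresh sample. The worst-case exponent of any such procedure is $O(\alpha^2/K)$, by the lower bounds for best arm identification (Audibert, Bubeck, and Munos 2010; Carpentier and Locatelli 2016). We show that this limit does not apply to bias. Suppose that rewards lie in $[0,1]$, that a unique best action leads by $\alpha\le1/25$, and that the estimator has subexponential mean absolute value. Then the optimal exponent has order
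$$\frac{\alpha^2}{\Lambda(\alpha)^2},\qquad\text{where }\Lambda(\alpha)=\ln\bigl(2+\min\{\ln K,1/\alpha\}\bigr).\tag{1}$$
For small gaps, having many actions therefore costs a factor of order $(\ln\ln K)^2$, and this factor is necessary. For a fixed gap, the exponent stays bounded away from zero however many actions there are. For two actions we also find the sharp constant as $\alpha\to0$. It is $\pi^2/8$ if the algorithm may depend on $\alpha$, and $1/2$ if one algorithm must serve all small gaps. All exponents are taken as $n\to\infty$ with $K$ and $\alpha$ fixed.

The idea is to study the expectation of the estimator at complex values of the reward means. A budget of $n$ samples limits the growth of this function in imaginary directions, and the limit involves only the *largest* imaginary part among the $K$ coordinates. Conversely, a holomorphic function with such growth can be estimated by randomizing the allocation of the budget. Both bounds thus become questions about plurisubharmonic functions. The factor $\ln\ln K$ appears as the largest jump between successive records among $K$ independent exponential variables.

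Section 2 sets up the problem and describes the algorithm. Section 3 proves the matching bounds, the sharp results for two actions, and the extension to several stages. Section 4 compares the results with algorithms that select an action. Section 5 discusses related work and limitations.

## 2 Corrected Sampling Algorithm

### 2.1 Background

In the one-stage problem, each sample of action $j\in\{1,\dots,K\}$ returns an independent reward from an unknown distribution on $[0,1]$ with mean $p_j$. The target is $V(p)=\max_jp_j$. For $x\in\mathbb R^K$, let $x_{(1)}\ge x_{(2)}$ be its two largest coordinates, and put $\operatorname{gap}(x)=x_{(1)}-x_{(2)}$. The norm $\|\cdot\|$ is the maximum norm.

An estimator $\hat V_n$ takes at most $n$ samples. It may be randomized and may choose actions adaptively. It is *nonadaptive* if it makes all these choices before seeing any reward. For a sequence of estimators, define
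$$B_n(\alpha)=\sup_{\operatorname{gap}(p)\ge\alpha}\bigl|E[\hat V_n]-V(p)\bigr|,$$
where the supremum is over reward distributions, and
$$I_-(\alpha)=\liminf_{n\to\infty}\frac{-\ln B_n(\alpha)}n,\qquad I_+(\alpha)=\limsup_{n\to\infty}\frac{-\ln B_n(\alpha)}n.$$
Call the sequence *moderate* if $M_n:=1+\sup E|\hat V_n|=e^{o(n)}$, with the supremum over all reward distributions. Bounded estimators are moderate, as are estimators with uniformly bounded mean squared error.

Replacing a reward $X$ by a Bernoulli variable with success probability $X$ preserves its mean. Our algorithm does this, and our lower bounds use only Bernoulli rewards. We therefore work with Bernoulli rewards from now on.

For $z\in\mathbb C^K$, define $\sigma(z)\ge0$ and $\tilde p(z)\in[0,1]^K$ by
$$\cosh\sigma(z)=\max_j\bigl(|z_j|+|1-z_j|\bigr),\qquad \tilde p_j(z)=\frac{|z_j|}{|z_j|+|1-z_j|}.$$
The function $\sigma$ vanishes exactly on $[0,1]^K$. If $z_j=(1+\sin\theta_j)/2$, then $\sigma(z)=\|\operatorname{Im}\theta\|$ and $\|\operatorname{Im}z\|\le\frac12\sinh\sigma(z)$.

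Let $Y$ be an integrable statistic of at most $n$ adaptively chosen samples. Then $g(p)=E_p[Y]$ is a sum over the possible histories of actions and rewards. Each term is a constant times at most $n$ factors of the form $p_j$ or $1-p_j$. So $g$ is a polynomial of degree at most $n$, and taking absolute values term by term gives
$$|g(z)|\le(\cosh\sigma(z))^nE_{\tilde p(z)}|Y|\le e^{n\sigma(z)^2/2}E_{\tilde p(z)}|Y|.\tag{2}$$

An upper semicontinuous function is *plurisubharmonic* (psh) if it is subharmonic on every complex line. Examples are convex functions, $\sigma^2$, and $\operatorname{Re}g$ and $\ln|g|$ for holomorphic $g$. Sums, finite maxima and uniform limits of psh functions are psh. We use three further standard results.

- **Gluing** (Klimek 1991). Let $O\subset\Omega$ be open sets. Let $u$ be continuous and psh on $\Omega$, and let $U$ be psh on $O$ and continuous on $\bar O\cap\Omega$. If $U\le u$ on $\partial O\cap\Omega$, then replacing $u$ by $\max\{u,U\}$ on $O$ gives a continuous psh function.
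- **Hörmander's theorem** (Hörmander 1990, Theorem 4.4.2). Let $\Omega\subset\mathbb C^K$ be bounded, open and convex, let $\varphi$ be psh, and let $F$ be smooth. If the right side below is finite, there is a holomorphic $G$ on $\Omega$ with
$$\int_\Omega|F-G|^2e^{-2\varphi}\le C_\Omega\int_\Omega|\bar\partial F|^2e^{-2\varphi}.$$
- **Markov's inequality** (Wilhelmsen 1974). If $D\subset\mathbb R^K$ is compact and convex with nonempty interior, then every polynomial $P$ of degree at most $n$ satisfies $\max_D\|\nabla P\|\le C_Dn^2\max_D|P|$.

We also note that $\Lambda$ is nonincreasing, that $\Lambda\ge\ln2$, and that
$$\Lambda(h)\le\Lambda(h')+\ln(h'/h)\quad\text{for }0<h\le h'.\tag{3}$$

### 2.2 Algorithm description

The algorithm in Figure 1 adds a small random correction to the largest sample mean. Let $T_l$ be the Chebyshev polynomial of degree $l$. For $\nu\ge l$, define the numbers $\hat T_{l,\nu}(k)$ by
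$$T_l(2p-1)=\sum_{k=0}^{\nu}\hat T_{l,\nu}(k)\binom\nu kp^k(1-p)^{\nu-k}.$$
For a multi-index $\ell=(\ell_1,\dots,\ell_K)$, write $|\ell|=\sum_j\ell_j$.

> **Corrected Sampling Algorithm (CSA)**
>
> - **Input:** integers $r$ and $n'$, a set $\mathcal L$ of multi-indices with $|\ell|\le n'$, and coefficients $c_\ell$ for $\ell\in\mathcal L$.
> - **Initialization:** Sample each action $r$ times, obtaining sample means $\bar X_1,\dots,\bar X_K$.
> - **Correction:** Draw $\ell$ uniformly from $\mathcal L$. Take $n_j=\lceil n'\ell_j/|\ell|\rceil$ fresh samples of action $j$, with $n_j=0$ if $\ell=0$. Let $k_j$ be the number of successes, and set
> $$\hat G=|\mathcal L|\,(\operatorname{Re}c_\ell)\prod_j\hat T_{\ell_j,n_j}(k_j).$$
> - **Exit:** Return $\max_j\bar X_j+\hat G$.

Figure 1: The corrected sampling algorithm.

CSA is nonadaptive and takes at most $Kr+n'+K$ samples. With $b(p)=E_p[\max_j\bar X_j]$, its expectation is
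$$b(p)+\operatorname{Re}\sum_{\ell\in\mathcal L}c_\ell\prod_jT_{\ell_j}(2p_j-1).\tag{4}$$
The inputs are specified in the proof of Lemma 3.1.

## 3 Analysis of the Bias

### 3.1 The attainable exponent

**Theorem 3.1** *There is an absolute constant $c>0$ with the following property. For every $K\ge2$, there is one sequence of nonadaptive estimators, with values in $[-\varepsilon_n,1+\varepsilon_n]$ where $\varepsilon_n\to0$, such that*
$$I_-(\alpha)\ge c\,\frac{\alpha^2}{\Lambda(\alpha)^2}\qquad\text{for all }\alpha\in(0,1].$$

**Proof of Theorem 3.1:**

Write $z=x+iy$, and let $\Omega=\{z:x\in(-1,2)^K,\ \|y\|<1\}$. For $\omega>0$, an *$\omega$-barrier* is a continuous psh function $u$ on $\Omega$ such that
$$u(z)\le2\|y\|^2\ \text{ everywhere},\qquad u(z)\ge0\ \text{ if }\operatorname{gap}(x)\le\omega.$$
The first lemma turns a barrier into an estimator.

**Lemma 3.1** *Let $u$ be an $\omega$-barrier, let $0<\tau\le1$, and put $m=n/(1+9\tau^2)$. For all large $n$, the inputs of CSA can be chosen so that it takes at most $n$ samples, $|\hat G|$ is bounded by a quantity exponentially small in $n$, and*
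$$|E_p[\hat V_n]-V(p)|\le\exp\bigl(m\max\{u(p),-\tau^2/2\}\bigr)\quad\text{whenever }\operatorname{gap}(p)\ge2\omega.$$

**Proof of Lemma 3.1:**

In this proof, constants may depend on $K,u,\omega,\tau$, but not on $n$.

*The uncorrected bias.* Take $r=\lfloor\tau^2m/K\rfloor$. We claim that, for some $\delta>0$,
$$|z_i-b(z)|\le Ce^{-2\delta m+\tau^2m\sigma(z)^2}\quad\text{if }x_i\ge x_j+\omega/2\text{ for all }j\ne i.\tag{5}$$
Applying (2) to $\bar X_i-\max_j\bar X_j$ bounds the left side by
$$e^{\tau^2m\sigma(z)^2/2}\,\Pr\nolimits_{\tilde p(z)}\{\bar X_i<\max_j\bar X_j\}.$$
Choose $\sigma_0>0$ so that $\|\tilde p(z)-x\|\le\omega/8$ when $\sigma(z)<\sigma_0$. For such $z$, Hoeffding's inequality bounds the probability by $Ke^{-r\omega^2/16}$. When $\sigma(z)\ge\sigma_0$, bound the probability by one and use $\sigma^2/2\le\sigma^2-\sigma_0^2/2$. This proves (5).

*A holomorphic correction.* Let $\chi:\mathbb R\to[0,1]$ be smooth, equal to $0$ below $\omega/2$ and to $1$ above $\omega$. Put
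$$F(z)=\sum_i(z_i-b(z))\prod_{j\ne i}\chi(x_i-x_j),\qquad\varphi=mu+\tau^2m\sigma^2.$$
By (5), both $|F|$ and $|\bar\partial F|$ are at most $Ce^{-2\delta m+\tau^2m\sigma^2}$. Also, $\bar\partial F$ vanishes unless $\operatorname{gap}(x)\le\omega$, and there $u\ge0$. Hörmander's theorem gives a holomorphic $G$ with
$$\int_\Omega|F-G|^2e^{-2\varphi}\le Ce^{-4\delta m}.$$

The set $\{\sigma\le\tau\}$ is compact in $\Omega$. Fix a radius below $\omega/2$ such that every ball of that radius centered in this set lies in $\Omega$, and such that $u+\tau^2\sigma^2$ and $\tau^2\sigma^2$ vary by less than $\delta$ on each such ball. The mean value inequality for $G$ on these balls gives
$$|G(z)|\le Ce^{-\delta m+m\max\{u(z),0\}+\tau^2m\sigma(z)^2}\le Ce^{-\delta m+m'\sigma(z)^2/2}\quad\text{for }\sigma(z)\le\tau,\tag{6}$$
where $m'=(1+3\tau^2)m$. The second step uses $u\le\frac12\sinh^2\sigma\le\frac12(1+\tau^2)\sigma^2$.

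If $p\in[0,1]^K$ has gap at least $2\omega$, then $F$ is holomorphic on the ball about $p$, and $F(p)=V(p)-b(p)$. The mean value inequality for $F-G$ gives
$$|b(p)+G(p)-V(p)|\le Ce^{-\delta m+mu(p)}.\tag{7}$$

*Estimating the correction.* Expand $G(p)=\sum_\ell c_\ell\prod_jT_{\ell_j}(2p_j-1)$. Under the substitution $2p_j-1=\cos\theta_j$, this is a Fourier cosine series. Shifting every contour of integration by $is$ and using (6), we get
$$|c_\ell|\le Ce^{-\delta m+m's^2/2-s|\ell|}\qquad\text{for }0\le s\le\tau.\tag{8}$$
Run CSA with these coefficients, with $\mathcal L=\{\ell:|\ell|\le\tau m'\}$, and with $n'=\lceil(1+\tau^2)m'\rceil$. It takes at most $(1+8\tau^2)m+K+1$ samples, which is at most $n$ for large $n$. By (8) with $s=\tau$, the terms outside $\mathcal L$ contribute at most $Cn^Ke^{-\delta m-m'\tau^2/2}$ on the cube. With (4) and (7), this proves the bias bound for large $n$.

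It remains to bound $\hat G$. Suppose that a polynomial $P(z)=\sum_ka_k\binom\nu kz^k(1-z)^{\nu-k}$ satisfies $|P(z)|\le A(|z|+|1-z|)^\nu$ on $\mathbb C$. Substituting $z=w/(1+w)$ gives
$$\Bigl|\sum_ka_k\binom\nu kw^k\Bigr|\le A(1+|w|)^\nu.$$
Apply Cauchy's estimate on $|w|=k/(\nu-k)$, taking limits for $k=0,\nu$. Since $\binom\nu k(k/\nu)^k(1-k/\nu)^{\nu-k}\ge1/(\nu+1)$, we obtain $|a_k|\le(\nu+1)A$. Now $|T_l(2z-1)|\le e^{ls}$ when $|z|+|1-z|=\cosh s$. Hence
$$|\hat T_{l,\nu}(k)|\le(\nu+1)\sup_{s\ge0}e^{ls-\nu\ln\cosh s}.$$
For $0\le t\le1$,
$$\kappa(t):=\sup_{s\ge0}(ts-\ln\cosh s)=\sum_{j\ge1}\frac{t^{2j}}{2j(2j-1)}\le\frac{t^2}2(1+t^2).$$
For $\ell\in\mathcal L$, the choice of the $n_j$ and the bound $|\ell|/n'\le\tau$ therefore give
$$\prod_j|\hat T_{\ell_j,n_j}(k_j)|\le(n+1)^Ke^{n'\kappa(|\ell|/n')}\le(n+1)^Ke^{|\ell|^2/(2m')}.$$
Taking $s=|\ell|/m'$ in (8) cancels this exponential. Thus $|\hat G|\le C(n+1)^{2K}e^{-\delta m}$, which proves Lemma 3.1. ∎

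The next lemma separates small gaps from large gaps inside a thin tube. It is where $\Lambda$ enters.

**Lemma 3.2** *Let $0<h\le1$ and $a\ge0$. Put*
$$L=\min\{3\ln K+8,\ 9/h+3\},\qquad\beta(h)=h\bigl(1+2\ln(16L)\bigr).$$
*On the tube $\{x\in(-1,2)^K,\ \|y\|<\pi h/3\}$ there is a continuous psh function $v$, with values in $[-1,0]$, such that $v\ge-1/8$ if $\operatorname{gap}(x)\le a$ and $v=-1$ if $\operatorname{gap}(x)\ge a+\beta(h)$.*

**Proof of Lemma 3.2:**

For each threshold $t\in h\mathbb Z\cap[-1,2]$, consider
$$f_j^+=\operatorname{Re}e^{(z_j-t-a)/h},\qquad f_j^-=\operatorname{Re}e^{(t-z_j)/h}.$$
On the tube, each of these lies between one half and one times the modulus of its exponential. Put
$$\mu_t=\min\Bigl\{\min_j(f_j^++f_j^-),\ \ \sum_jf_j^+,\ \ \min_{i\ne j}(f_i^-+f_j^-)\Bigr\}.$$
Then $\mu_t>0$ and $-\mu_t$ is psh. Let $W_t=\{z:x_{(1)}>t+a,\ x_{(2)}<t\}$. Define $w_t=\mu_t$ on $W_t$ and $w_t=\min\{\mu_t,3\}$ elsewhere. On $\partial W_t$, some $x_j$ equals $t$ or $t+a$, so $\mu_t\le2$. The two formulas thus agree near $\partial W_t$, and $-w_t$ is continuous and psh. Set
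$$v=\max\Bigl\{-1,\ -\frac1{8L}\sum_tw_t\Bigr\}.$$

If $\operatorname{gap}(x)\le a$, then $z$ lies in no $W_t$, and
$$w_t\le\min\bigl\{3,\ Ke^{(x_{(2)}-t)/h},\ 2e^{(t-x_{(2)})/h}\bigr\}.$$
Split the sum over $t$ at $x_{(2)}$ and at $x_{(2)}+h\ln K$. The middle part is at most $3(\ln K+1)$, and the two geometric tails total at most $3/(1-e^{-1})<5$. There are also at most $3/h+1$ thresholds in all. Hence $\sum_tw_t\le L$ and $v\ge-1/8$.

If $\operatorname{gap}(x)\ge a+\beta(h)$, take a threshold nearest the midpoint of $[x_{(2)},x_{(1)}-a]$. It is at distance at least $h\ln(16L)$ from both ends. Then $z\in W_t$, the largest coordinate has $f_j^+\ge8L$, and every other coordinate has $f_j^-\ge8L$. So $w_t\ge8L$ and $v=-1$. This proves Lemma 3.2. ∎

We return to the theorem and join these functions across scales. Fix $\omega>0$. For $s=0,1,2,\dots$, put
$$h_s=2^{-s},\qquad\eta_s=h_s/32,\qquad a_s=\omega+\sum_{k\ge s}\beta(h_k).$$
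Since $\beta(h)=O(h\Lambda(h))$, Equation (3) gives $a_s\le\omega+C_0h_s\Lambda(h_s)$ with $C_0$ absolute. Let $v_s$ be the function of Lemma 3.2 for $h=h_s$ and $a=a_{s+1}$. Define the psh function
$$U_s=\eta_s\|y\|-\eta_s^2+6\eta_s^2v_s$$
on $O_s$, where $O_0=\Omega$ and $O_s=\{z\in\Omega:\operatorname{gap}(x)<a_s,\ \|y\|<h_s\}$ for $s\ge1$.

For $s\ge1$, we have $\bar O_s\cap\Omega\subset O_{s-1}$. Moreover, $U_s\le U_{s-1}$ on $\partial O_s\cap\Omega$, by the following two cases.

- If $\|y\|=h_s$, then $U_s\le31\eta_s^2$ and $U_{s-1}\ge(64-4-24)\eta_s^2=36\eta_s^2$.
- If $\operatorname{gap}(x)=a_s$, then $v_s=-1$ and $v_{s-1}\ge-1/8$. So $U_s=\eta_s\|y\|-7\eta_s^2$ and $U_{s-1}\ge2\eta_s\|y\|-7\eta_s^2$.

Starting from $U_0$, we may therefore glue in $U_1,U_2,\dots$ in turn. Step $s$ changes the function by $O(\eta_s^2)$. The uniform limit
$$u(z)=\sup\{U_s(z):z\in O_s\}$$
is continuous and psh, and $u\le\|y\|^2/4$.

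Suppose that $\operatorname{gap}(x)\le\omega$. If $y=0$, then $u\ge-2\eta_s^2$ for every $s$, so $u\ge0$. If $y\ne0$, take the least $s$ with $\|y\|\ge2\eta_s$. Then $z\in O_s$ and $U_s(z)\ge\eta_s^2/4$. Thus $u$ is an $\omega$-barrier.

Now let $p\in[0,1]^K$ have gap $\Delta\ge2\omega$. For a small $\epsilon>0$, let $h_s$ be the largest scale not exceeding $\epsilon\Delta/\Lambda(\Delta)$. By (3), $h_s\Lambda(h_s)=O(\epsilon\ln(1/\epsilon))\Delta$. So an absolute choice of $\epsilon$ ensures $a_s\le\Delta$. Then $p\notin O_k$ for $k>s$, and
$$u(p)\le-\eta_s^2\le-(\epsilon/64)^2\,\Delta^2/\Lambda(\Delta)^2.$$

Apply Lemma 3.1 with $\tau=1$ and $\omega=1/(2j)$, for $j=1,2,\dots$. For $n\ge n_j$, the $j$th estimator takes values in $[-1/j,1+1/j]$. Its absolute bias is at most $\exp(-cn\Delta^2/\Lambda(\Delta)^2)$ at every $p$ with gap $\Delta\ge1/j$, where $c=(\epsilon/64)^2/10$. Take the $n_j$ increasing, and use the $j$th estimator when $n_j\le n<n_{j+1}$. Since $\Delta/\Lambda(\Delta)$ is increasing, this proves Theorem 3.1. ∎

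### 3.2 The matching lower bound

**Theorem 3.2** *There is an absolute constant $C$ such that, for all $K\ge2$ and $0<\alpha\le1/25$, every moderate sequence of estimators satisfies*
$$I_+(\alpha)\le C\,\frac{\alpha^2}{\Lambda(\alpha)^2}.$$
*The estimators may be adaptive and may depend on $\alpha$.*

**Proof of Theorem 3.2:**

Write $g_n(p)=E_p[\hat V_n]$ and $p(\theta)_j=(1+\sin\theta_j)/2$. Let
$$D_i=\{p\in[0,1]^K:p_i\ge p_j+\alpha\text{ for all }j\ne i\}.$$
If the bias is small, $g_n$ is nearly linear on each $D_i$ and must bend between these sets. The next lemma makes this quantitative.

**Lemma 3.3** *Fix a moderate sequence, $\alpha\in(0,1)$, and $\xi\in\mathbb R^K$ with $\|\xi\|=1$ and $\xi_1\ne\xi_2$. The psh functions*
$$v_n(\theta)=\frac1n\ln\frac{|(\partial_\xi^2g_n)(p(\theta))|}{15n^2M_n},\qquad\theta\in\mathbb C^K,$$
*have the following properties.*

*(i) $v_n(\theta)\le\|\operatorname{Im}\theta\|^2/2$.*

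*(ii) $v_n(\theta)\le n^{-1}\ln B_n(\alpha)+o(1)$, uniformly over real $\theta$ with $\operatorname{gap}(p(\theta))\ge\alpha$.*

*(iii) Let $\Gamma\subset\mathbb R^K$ be compact, with $p(\Gamma)$ a segment parallel to $\xi$ that joins $D_1$ to $D_2$. Along any subsequence on which $n^2B_n(\alpha)\to0$, we have $\max_\Gamma v_n\ge-o(1)$.*

**Proof of Lemma 3.3:**

For complex $\zeta$ with $|\zeta|=1/n$, we have $\cosh\sigma(z+\zeta\xi)\le(1+2/n)\cosh\sigma(z)$. Cauchy's estimate and (2) give $|\partial_\xi^2g_n(z)|\le2e^2n^2M_n(\cosh\sigma(z))^n$, which implies (i).

On $D_i$, we have $|g_n-p_i|\le B_n(\alpha)$. Markov's inequality gives $|\partial_\xi g_n-\xi_i|=O(n^2B_n(\alpha))$ and $|\partial_\xi^2g_n|=O(n^4B_n(\alpha))$ there. The second bound implies (ii). The first shows that $\partial_\xi g_n$ changes by $\xi_2-\xi_1+o(1)$ along the segment in (iii). So the maximum of $|\partial_\xi^2g_n|$ on that segment is bounded away from zero. As $M_n=e^{o(n)}$, this proves Lemma 3.3. ∎

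Let $0<I<I_+(\alpha)$. We apply the lemma with $\xi=(1,0,\dots,0)$ and
$$\Gamma=\{(t,0,-5\alpha,\dots,-5\alpha):|t|\le5\alpha\}.$$
On $[-1,1]^K$, a gap of $4\alpha$ in $\theta$ gives a gap of at least $\alpha$ in $p(\theta)$. Hence, along a subsequence, the continuous psh function $v=\max\{v_n,-I\}$ satisfies $v\le\|\operatorname{Im}\theta\|^2/2$ and
$$v=-I\ \text{ on }\{\theta\in[-1,1]^K:\operatorname{gap}(\theta)\ge4\alpha\},\qquad\max_\Gamma v\ge-o(1).\tag{9}$$

Fix $0<\eta\le\alpha/4$. Call $\theta=x+iy$ *separated* if $\|x\|\le3/4$, $\operatorname{gap}(x)\ge5\alpha$ and $\|y\|\le\eta$. For such a point, consider $\zeta\mapsto v(x+\zeta y)$ on the upper half-disc of radius $2$. It equals $-I$ on the diameter and is at most $2\eta^2$ on the arc. Seen from $i$, the diameter has harmonic measure $1-\frac4\pi\arctan\frac12>0.4$. Thus
$$v(\theta)\le-0.4I+2\eta^2\quad\text{at every separated point.}\tag{10}$$

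We next move from $\Gamma$ to a separated point at random. A *move* adds to one coordinate, not moved before, an independent copy of $X\pm i\eta$, the exit point of planar Brownian motion started at $0$ in the strip $|\operatorname{Im}\zeta|<\eta$. The variable $X$ is symmetric, and
$$\Pr\{X>x\}=\frac2\pi\arctan e^{-x/\lambda},\qquad\lambda=2\eta/\pi.$$
In the coordinate being moved, $v$ is bounded and subharmonic on the strip. So $v$ is a submartingale along any sequence of moves.

Suppose that, from every point of $\Gamma$, some stopped sequence of moves ends at a separated point with probability at least $q$. Optional stopping and (10) give $v\le-0.4qI+2\eta^2$ on $\Gamma$. By (9),
$$I\le5\eta^2/q.\tag{11}$$

First take $\eta=\alpha/4$ and move only coordinate $1$. The result is separated if $10\alpha\le X\le11\alpha$. The probability of this event is a positive absolute constant. Hence $I=O(\alpha^2)$, which proves the theorem when $\Lambda(\alpha)$ is below any fixed constant.

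We may now assume that $N=\lfloor\min\{\ln K,1/\alpha\}/15\rfloor$ is at least $e^{50}$. Choose $\eta$ so that $\lambda=5\alpha/\ln N$. Then $\lambda\le\alpha/10$ and $\eta\le\alpha/4$. Put $J=\lceil e^{14N}\rceil$, so that $J\le K-2$ and $J\le e^{1/\alpha}$. Move coordinates $3,\dots,J+2$ in order, and stop at the first separated point.

Let $X_1,X_2,\dots$ be the real displacements, extended to an infinite i.i.d. sequence. Put $Y_0=10\alpha$, and let $Y_k$ be the first $X_j$ that exceeds $Y_{k-1}$. A separated point is reached if these three events all occur:

1. $Y_k-Y_{k-1}\ge5\alpha$ for some $k\le N$.
2. $Y_N$ appears among $X_1,\dots,X_J$.
3. $|X_j|\le1/2$ for all $j\le J$.

Let $\psi(x)=-\ln\Pr\{X>x\}$. Then $\psi(0)=\ln2$ and $0<\psi'\le1/\lambda$, because $\arctan t\ge t/(1+t^2)$ for $t\ge0$. The $\psi(X_j)$ are standard exponential variables. By memorylessness, the increments $\psi(Y_k)-\psi(Y_{k-1})$ are independent standard exponentials.

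An increment of at least $\ln N$ forces $Y_k-Y_{k-1}\ge5\alpha$. So event 1 fails with probability at most $(1-1/N)^N\le1/e$.

The first $N$ increments have sum at most $10N$ with probability at least $0.9$. In that case $\psi(Y_N)\le\ln2+2\ln N+10N\le13N$. Also, $\max_{j\le J}\psi(X_j)>13N$ except with probability at most $\exp(-e^N)$. So event 2 fails with probability at most $0.1+\exp(-e^N)$.

Event 3 fails with probability at most $2Je^{-1/(2\lambda)}\le2e^{-4/\alpha}$.

We may therefore take $q=1/2$ in (11). This gives $I=O(\alpha^2/\ln^2N)$. Since $\ln N\ge\Lambda(\alpha)/2$, Theorem 3.2 follows. ∎

### 3.3 Sharp constants for two actions

**Theorem 3.3** *Let $K=2$. For every $\epsilon>0$ there is $\alpha_0>0$ such that (a) and (b) hold for $0<\alpha\le\alpha_0$.*

*(a) Some sequence of nonadaptive estimators, depending on $\alpha$ and with values in $[-o(1),1+o(1)]$, has $I_-(\alpha)\ge(1-\epsilon)\pi^2\alpha^2/8$.*

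*(b) Every moderate sequence has $I_+(\alpha)\le(1+\epsilon)\pi^2\alpha^2/8$.*

*In addition:*

*(c) Every single moderate sequence has $\liminf_{\alpha\to0}I_-(\alpha)/\alpha^2\le1/2$. The larger of two sample means, each from $\lfloor n/2\rfloor$ samples, has $I_-(\alpha)\ge\alpha^2/2$ for all $\alpha$.*

**Proof of Theorem 3.3:**

One extremal function gives both (a) and (b). Define
$$O=\Bigl\{x+iy:|y|<1,\ x<-\frac y\pi\ln\frac{1+y}{1-y}\Bigr\},\qquad S=(-\infty,-2/\pi].$$

**Lemma 3.4** *There is a continuous subharmonic function $U$ on $\mathbb C$ with $-1/2\le U\le y^2/2$. It equals $y^2/2$ off $O$, equals $-1/2$ on $S$, is harmonic on $O\setminus S$, and is strictly increasing on $[-2/\pi,0]$.*

**Proof of Lemma 3.4:**

On the open first quadrant, let
$$\Phi(w)=-\frac2\pi\int_0^1\frac{w^2}{w^2-t^2}\,dt=-\frac w\pi\log\frac{w+1}{w-1}.$$
The integral shows that $\operatorname{Im}\Phi>0$. As a map into the Riemann sphere, $\Phi$ extends continuously to the boundary. It maps the three boundary pieces bijectively as follows.

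- The interval $[0,1)$ goes to the upper boundary curve of $O$, with $\operatorname{Im}\Phi(w)=w$.
- The interval $(1,\infty]$ goes to $S$.
- The positive imaginary axis goes to $(-2/\pi,0)$.

By the argument principle applied to $1/(\Phi+i)$, the map $\Phi$ is conformal onto the upper half $O^+$ of $O$. Let $\Psi$ be its inverse. Then $\Psi\to1$ at infinity. Also, $\Psi$ is continuous up to the boundary except at $-2/\pi$, where $|\Psi(\zeta)|=O(|\zeta+2/\pi|^{-1/2})$.

Define $U(\zeta)=\operatorname{Im}\int_0^\zeta\Psi$ on the closure of $O^+$. This function is continuous. Inside $O^+$ it is harmonic, with $U_x=\operatorname{Im}\Psi>0$ and $U_y=\operatorname{Re}\Psi>0$.

On the upper boundary curve, $\Psi=y$. So $U$ and $y^2/2$ agree there, as do their gradients. Moving horizontally to this curve shows that $U\le y^2/2$ in $O^+$.

On $S$, $\Psi$ is real, so $U$ is constant. Integrating $U_y$ across $O^+$ as $x\to-\infty$ shows that the constant is $1/2-1=-1/2$. On $(-2/\pi,0)$, we have $U_x>0$ and $U_y=0$. Since $U_y>0$ inside $O^+$, it follows that $U\ge-1/2$.

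Extend $U$ evenly in $y$, and by $y^2/2$ off $O$. It is harmonic across $(-2/\pi,0)$ by reflection. It is $C^1$ across the smooth curve $\partial O$, with nonnegative Laplacian on both sides. On $S$ it attains its minimum, so the sub-mean value inequality holds there too. This proves Lemma 3.4. ∎

*Part (a).* Put $\omega=\alpha^2$ and $\tau=\pi(\alpha-\omega)/2$. With $\zeta=z_1-z_2$, let
$$u(z)=\tau^2\,U\Bigl(\frac{\omega-|\operatorname{Re}\zeta|+i\operatorname{Im}\zeta}{\tau}\Bigr).$$
This equals $(\operatorname{Im}\zeta)^2/2$ when $|\operatorname{Re}\zeta|\le\omega$, so the absolute value does not disturb subharmonicity. It is at most $(\operatorname{Im}\zeta)^2/2\le2\|y\|^2$ everywhere. Thus $u$ is an $\omega$-barrier, and $u(p)=-\tau^2/2$ when $\operatorname{gap}(p)\ge\alpha$. Lemma 3.1 gives
$$I_-(\alpha)\ge\frac{\tau^2}{2(1+9\tau^2)}=(1-O(\alpha))\frac{\pi^2\alpha^2}8.$$

*Part (b).* Apply Lemma 3.3 with $\xi=(1,-1)$, and restrict $v_n$ to the complex line $(\theta,-\theta)$, where $\theta=x+iy$. On this line $p_1-p_2=\sin\theta$. Fix $\delta>0$, and put $a=\arcsin\alpha$ and $\tau=(1+\delta)\pi a/2$.

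Suppose that $I_+(\alpha)>\tau^2/2$. Along a subsequence, we then have $v_n\le-\tau^2/2$ on $[-1,-a]\cup[a,1]$, while $v_n\le y^2/2$ everywhere. We claim that
$$v_n(\theta)\le\tau^2U\Bigl(\frac{\theta-\delta a}\tau\Bigr)+2\tau^2\operatorname{Re}e^{-(\theta+1)/\tau}\tag{12}$$
on the closure of the bounded region $\{x>-1,\ (\theta-\delta a)/\tau\in O\setminus S\}$.

The right side is harmonic in this region, and its last term is positive because $|y|<\tau$. On the curved boundary, the first term equals $y^2/2$. On the slit, which is $[-1,-a]$, it equals $-\tau^2/2$. On the side $x=-1$, the last term is at least $\tau^2$, so the right side is at least $\tau^2/2\ge y^2/2$. The maximum principle proves (12).

On $[-a,0]$, it follows that
$$v_n\le\tau^2\Bigl[U\Bigl(-\frac{2\delta}{\pi(1+\delta)}\Bigr)+2e^{-(1-a)/\tau}\Bigr].$$
For $\alpha$ small in terms of $\delta$, the right side is negative and independent of $n$. Applying the same argument to $v_n(-\theta)$ gives this bound on $[0,a]$. That contradicts Lemma 3.3(iii). Hence $I_+(\alpha)\le(1+\delta)^2\pi^2a^2/8$, which proves (b).

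*Part (c).* The bias of the larger sample mean is at most the probability that the two means are in the wrong order. Hoeffding's inequality bounds this by $e^{-\lfloor n/2\rfloor\alpha^2}$.

Now suppose that a moderate sequence has $\liminf_{\alpha\to0}I_-(\alpha)/\alpha^2>1/2$. Use the same functions $v_n$ as in (b). There are $\rho\in(0,1)$, $\lambda>0$ and $\delta_n\downarrow0$ such that
$$v_n(x)\le-(\tfrac12+\lambda)x^2+\delta_n\qquad\text{for }|x|\le\rho.\tag{13}$$
To get this uniformly in $x$, apply Lemma 3.3(ii) on finer and finer finite grids of gaps, and use $v_n(x)\le0$ near zero.

The subharmonic function $w_n=v_n-\delta_n-(y^2-x^2)/2$ is at most $x^2/2$ everywhere, and at most $-\lambda x^2$ on $[-\rho,\rho]$. Map the first quadrant of the disc $|\theta|<\rho$ to a half-disc by $s=\theta^2$. On the half-disc, consider the bounded harmonic function
$$h(s)=\frac\lambda\pi\operatorname{Im}\bigl(s(\log s-i\pi)\bigr).$$
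It equals $-\lambda s$ for $s>0$ and $0$ for $s<0$. So $w_n-h$ is nonpositive on the diameter and bounded above on the arc, uniformly in $n$. The arc has harmonic measure $O(|s|)$, and therefore $w_n\le h+O(|s|)$. The other quadrants are treated in the same way. We obtain
$$v_n(\theta)\le\delta_n+C|\theta|^2-\frac{4\lambda}\pi|xy|\ln\frac1{|\theta|}\qquad\text{for }0<|\theta|<\rho,$$
with $C$ independent of $n$.

The sum of the last two terms has negative mean on a sufficiently small circle about $0$. Its Poisson integral over that circle is therefore negative near $0$. Hence $v_n\le\delta_n-c'$ on a fixed neighborhood of $0$, for some $c'>0$. With (13), this keeps $\max_{[-\rho,\rho]}v_n$ below a negative constant for large $n$, contrary to Lemma 3.3(iii). This proves Theorem 3.3. ∎

### 3.4 Several stages

Consider an MDP with a countable state space, $K$ actions, horizon $H$, discount factor $\gamma\in(0,1]$, and known rewards $R(x,a)\in[0,1/H]$. Its optimal values satisfy $V_H^*=0$ and
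$$Q_i^*(x,a)=R(x,a)+\gamma\sum_yP(x,a)(y)V_{i+1}^*(y),\qquad V_i^*(x)=\max_aQ_i^*(x,a).$$
Say that it has *uniform gap* $\alpha$ if $\operatorname{gap}(Q_i^*(x,\cdot))\ge\alpha$ for every $i<H$ and every state $x$ reachable at stage $i$ from the initial state $x_0$.

**Corollary 3.1** *There are absolute constants $c_1,C_1>0$ such that the following hold for fixed $K,H,\alpha$ and all large $n$.*

*(a) An algorithm that does not know $\alpha$, and draws at most $n$ next states at each sampled state and stage, estimates $V_0^*(x_0)$ with absolute bias at most $\exp(-c_1n\alpha^2/\Lambda(\alpha)^2)$ on every MDP with uniform gap $\alpha$.*

*(b) Let $\gamma=1$, $H\ge2$ and $\alpha\le\min\{1/(2H),1/100\}$. Every moderate sequence of algorithms that draw at most $n$ next states from $x_0$ has absolute bias at least $\exp(-C_1n\alpha^2/\Lambda(\alpha)^2)$ on some MDP with uniform gap $\alpha$.*

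**Proof of Corollary 3.1:**

(a) Use the recursion of Chang, Fu, and Marcus, with the estimator of Theorem 3.1 at each state. A sample of action $a$ is $R(x,a)+\gamma\hat V_{i+1}(y)$, where $y$ is a fresh next state and $\hat V_{i+1}(y)$ comes from a fresh recursive call. By backward induction, these samples lie in a known interval of length at most $(1+2\varepsilon_n)^{H-i}(H-i)/H$, which is at most $2$ for large $n$. Rescale this interval to $[0,1]$, apply the estimator, and scale back.

Let $d_i$ be the supremum of the absolute bias over the states reachable at stage $i$, so that $d_H=0$. The expectations of the samples at stage $i$ are within $d_{i+1}$ of $Q_i^*$. If $d_{i+1}\le\alpha/4$, their rescaled gap is at least $\alpha/4$, and
$$d_i\le d_{i+1}+2B_n(\alpha/4).$$
Thus $d_0\le2HB_n(\alpha/4)$ for large $n$. Theorem 3.1 and (3) give the claim.

(b) Let action $j$ at $x_0$ pay nothing and lead to a good absorbing state with probability $p_j$, and otherwise to a bad absorbing state. Action $1$ pays $1/H$ in the good state and $\alpha$ in the bad state. All other actions pay nothing. Then
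$$Q_0^*(x_0,j)=(H-1)\alpha+(H-1)(1/H-\alpha)\,p_j,$$
and the coefficient of $p_j$ is at least $1/4$. So the MDP has uniform gap $\alpha$ whenever $\operatorname{gap}(p)\ge4\alpha$. Only draws from $x_0$ carry information about $p$. Theorem 3.2, applied with gap $4\alpha$, and (3) complete the proof. ∎

## 4 Comparison with Algorithms That Select an Action

Call an estimator *selecting* if $E[\hat V_n]=E[p_J]$, where $J$ is an action chosen on the basis of at most $n$ samples. Choosing an action and evaluating it on fresh data is selecting. So is the one-stage algorithm of Chang, Fu, and Marcus, whatever bandit rule it uses: by Wald's equation, $J$ can be taken to be the action sampled at a uniformly random time. When the gap is at least $\alpha$, the absolute bias of a selecting estimator is at least $\alpha\Pr\{J\text{ is not optimal}\}$.

The standard change of measure limits all such estimators. Let $\alpha\le1/25$ and $p=(\frac12,\frac12-\alpha,\dots,\frac12-\alpha)$. Some action $j\ne1$ receives at most $n/(K-1)$ samples on average. Raise its mean to $\frac12+\alpha$. The Kullback–Leibler divergence between the two laws of the history is at most $9n\alpha^2/(K-1)$. By Bretagnolle and Huber (1979), the two error probabilities of a test between laws at divergence $D$ sum to at least $e^{-D}/2$. Hence
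$$B_n(\alpha)\ge\frac\alpha4\exp\Bigl(-\frac{9n\alpha^2}{K-1}\Bigr).$$

For $K=2$, consider $p=(\frac{1+\alpha}2,\frac{1-\alpha}2)$ and its reversal. After the rewards of action $2$ are complemented, the samples are i.i.d. whichever actions are chosen. The theorem of Chernoff (1952) then limits the error exponent to $-\frac12\ln(1-\alpha^2)\sim\alpha^2/2$.

Equal allocation followed by one fresh sample attains the first limit in order and the second as $\alpha\to0$. The optimal bias exponents thus compare as follows.

| Estimators | $K$ actions, $\alpha\le1/25$ | Two actions, known $\alpha\to0$ |
|---|---|---|
| Selecting | $\Theta(\alpha^2/K)$ | $\sim\alpha^2/2$ |
| All moderate | $\Theta(\alpha^2/\Lambda(\alpha)^2)$ | $\sim\pi^2\alpha^2/8$ |

The second row is attained without adaptivity. In the one-stage problem, adaptive sampling can therefore improve the worst-case bias exponent by at most an absolute constant factor. For two actions and a known gap, that factor tends to one as $\alpha\to0$.

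## 5 Concluding Remarks

We know of no earlier determination of the optimal gap-dependent bias exponent. Estimation of the larger of two means goes back at least to Blumenthal and Cohen (1968). Van Hasselt (2013) bounds the bias of the largest sample mean and of cross-validation estimators. For MDPs, the bias guarantees of Chang, Fu, Hu, and Marcus (2005), Shah, Xie, and Xu (2019), and Chang (2024) are polynomial in the number of samples.

The closest precedents for our upper bound come from other areas. Nacu and Peres (2005) simulate analytic functions of a coin's success probability using a number of tosses with exponential tails. Truncating such a procedure gives exponentially small bias, but does not identify the best rate. Sherstov (2013) shows that a bounded polynomial on the Boolean cube can be made robust to noisy inputs, with error $\epsilon$, at a degree linear in its original degree and in $\ln(1/\epsilon)$. This suggests that accuracy need not be paid for separately in each variable. His inputs all stay away from a fixed threshold, whereas our suboptimal means can lie anywhere below the gap, and we must also control the size of the estimator.

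That control cannot be dropped. For two actions, the polynomial approximations of the sign function studied by Eremenko and Yuditskii (2007) give an exponent of order $\alpha$. By Theorem 3.3(b), the resulting estimators cannot be moderate when $\alpha$ is small.

Several of our tools are borrowed. Unbiased estimation of an approximating polynomial is used by Lepski, Nemirovski, and Spokoiny (1999) and by Cai and Low (2011). Drawing one term of a series at random is familiar from debiasing (Rhee and Glynn 2015). Correcting a cutoff function by Hörmander's theorem is a standard route to approximation results. The gluing across scales was suggested by the good-$\lambda$ method of Burkholder and Gundy (1970). Lemma 3.4 uses the classical hodograph method for free boundaries, and Theorem 3.3(c) is a local form of the uncertainty principle of Hardy (1933).

Our results concern bias at large budgets. The budget at which they take effect depends on $K$ and $\alpha$. We make no claim that the coefficients of CSA can be computed efficiently, or that CSA improves mean squared error. The upper bounds assume a unique best action, while the bound of Chang, Fu, and Marcus allows ties among optimal actions. They also allow the output to leave $[0,1]$ by a vanishing amount. The sharp constant for three or more actions remains open.

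## References

Audibert, J.-Y., Bubeck, S., and Munos, R. 2010. Best arm identification in multi-armed bandits. Proc. 23rd Conference on Learning Theory.

Blumenthal, S., and Cohen, A. 1968. Estimation of the larger of two normal means. J. American Statistical Association. 63, 861–876.

Bretagnolle, J., and Huber, C. 1979. Estimation des densités: risque minimax. Z. Wahrscheinlichkeitstheorie verw. Gebiete. 47, 119–137.

Burkholder, D. L., and Gundy, R. F. 1970. Extrapolation and interpolation of quasi-linear operators on martingales. Acta Mathematica. 124, 249–304.

Cai, T. T., and Low, M. G. 2011. Testing composite hypotheses, Hermite polynomials and optimal estimation of a nonsmooth functional. Annals of Statistics. 39, 1012–1041.

Carpentier, A., and Locatelli, A. 2016. Tight (lower) bounds for the fixed budget best arm identification bandit problem. arXiv:1605.09004.

Chang, H. S. 2024. On the convergence rate of MCTS for the optimal value estimation in Markov decision processes. arXiv:2402.07063.

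Chang, H. S., Fu, M. C., Hu, J., and Marcus, S. I. 2005. An adaptive sampling algorithm for solving Markov decision processes. Operations Research. 53, 126–139.

Chang, H. S., Fu, M. C., and Marcus, S. I. 2002. An adaptive sampling algorithm for solving Markov decision processes. TR 2002-19, Institute for Systems Research, University of Maryland.

Chernoff, H. 1952. A measure of asymptotic efficiency for tests of a hypothesis based on the sum of observations. Annals of Mathematical Statistics. 23, 493–507.

Eremenko, A., and Yuditskii, P. 2007. Uniform approximation of sgn x by polynomials and entire functions. J. d'Analyse Mathématique. 101, 313–324.

Hardy, G. H. 1933. A theorem concerning Fourier transforms. J. London Mathematical Society. 8, 227–231.

Hörmander, L. 1990. An Introduction to Complex Analysis in Several Variables. 3rd ed. North-Holland.

Klimek, M. 1991. Pluripotential Theory. Oxford University Press.

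Lepski, O., Nemirovski, A., and Spokoiny, V. 1999. On estimation of the $L_r$ norm of a regression function. Probability Theory and Related Fields. 113, 221–253.

Nacu, Ş., and Peres, Y. 2005. Fast simulation of new coins from old. Annals of Applied Probability. 15, 93–115.

Rhee, C.-H., and Glynn, P. W. 2015. Unbiased estimation with square root convergence for SDE models. Operations Research. 63, 1026–1043.

Shah, D., Xie, Q., and Xu, Z. 2019. Non-asymptotic analysis of Monte Carlo tree search. arXiv:1902.05213.

Sherstov, A. A. 2013. Making polynomials robust to noise. Theory of Computing. 9, 593–615.

van Hasselt, H. 2013. Estimating the maximum expected value: an analysis of (nested) cross validation and the maximum sample average. arXiv:1302.7175.

Wilhelmsen, D. R. 1974. A Markov inequality in several dimensions. J. Approximation Theory. 11, 216–220.
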